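# Sharp Lower Bounds Between Two Petz Conditional Rényi Entropies of Orders in [0,2] for Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study considers an $n$-valued random variable with quantum side information of arbitrary finite dimension. For all $n$ larger than an absolute constant, which we do not compute, and all $0\le\alpha<\beta\le2$, we determine the sharp lower bound on the Petz conditional Rényi entropy of order $\alpha$ with a fixed entropy of order $\beta$. We also determine the least conditional varentropy with a fixed conditional entropy. The boundary consists of a diagonal segment and infinitely many arcs, whose endpoints are given by the scalars that are sums of $n$ projections. For every $n\ge9$, the result holds for all but finitely many arcs. If the side information has a maximally mixed marginal, the bounds hold for every $n\ge2$. As an application, for large $n$ and under the uniform input distribution, we identify classical–quantum channels with the largest random coding exponent at a fixed Holevo information.

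## I. Introduction

Inequalities between two entropies allow one coding quantity to be estimated from another. We examine them when the observer holds a quantum system. A *state* is a tuple $\rho=(\rho_1,\dots,\rho_n)$ of positive semidefinite operators on a finite-dimensional space $B$, such that $\rho_B=\sum_i\rho_i$ has unit trace. Let $b_k$ and $c_{ij}$ be the eigenvalues of $\rho_B$ and $\rho_i$. Following Nussbaum and Szkoła [8], let $Z$ take the value $\ln(b_k/c_{ij})$ with probability $c_{ij}|\langle b_k|c_{ij}\rangle|^2$. The Petz conditional Rényi entropy of order $\alpha\in[0,2]$ is
$$H_\alpha(\rho)=\frac1{1-\alpha}\ln\sum_i\operatorname{Tr}\rho_i^\alpha\rho_B^{1-\alpha}=\frac1{1-\alpha}\ln\mathbb E\,e^{(1-\alpha)Z}. \tag{1}$$
Its limit $H_1=\mathbb EZ$ is the conditional von Neumann entropy, and $\operatorname{Var}Z$ is the conditional varentropy.

In the classical setting, the relation between entropy and error probability is well known (see [4]). Harremoës [3] and Sakai and Iwata [1] found the joint range of two Rényi entropies. Arimoto's conditional entropies were treated in [1], [2], and extremal error exponents in [1], [5], [6]. One boundary of the classical region has its corners at $\ln1,\dots,\ln n$. For quantum side information, the bounds between two finite orders that we know of do not identify a boundary. They include monotonicity in the order and comparisons between different definitions [7].

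In the quantum setting, the integers are replaced by the set $\Sigma_n$ of all $\lambda$ such that $P_1+\dots+P_n=\lambda1$ for some orthogonal projections. Kruglyak, Rabanovich and Samoĭlenko [9], [10] proved the following. One has $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. For $n\ge4$, put
$$d=\sqrt n,\qquad q=\frac{d+\sqrt{d^2-4}}2,\qquad t_0=0,\qquad t_{j+1}=\frac1{d-t_j}.$$
Then
$$\Sigma_n=\{dt_j\}_{j\ge0}\cup[d/q,\,dq]\cup\{n-dt_j\}_{j\ge0}. \tag{2}$$
Every rational element of $\Sigma_n$ is realized in finite dimension.

For rational $\lambda\in\Sigma_n\setminus\{0\}$, the *flat state* $\rho_i=P_i/(\lambda\dim B)$ has $Z=\ln\lambda$. Hence the bound $H_\alpha\ge H_\beta$ for $\alpha<\beta$ cannot be improved when $e^{H_\beta}\in\Sigma_n$. For irrational values, use direct sums of two nearby flat states.

A *gap* is a component $(\lambda_-,\lambda_+)$ of $[1,n]\setminus\Sigma_n$. Its endpoints are rational. For $p\in[0,1]$, let $\boldsymbol w(p)$ be the direct sum of flat states for $\lambda_-$ and $\lambda_+$, with weights $p$ and $1-p$. The bounds examined in this study are
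$$H_\beta(\rho)=H_\beta(\boldsymbol w(p))\ \Longrightarrow\ H_\alpha(\rho)\ge H_\alpha(\boldsymbol w(p))\qquad(0\le\alpha<\beta\le2), \tag{3}$$
$$\operatorname{Var}Z\ge(H_1-\ln\lambda_-)(\ln\lambda_+-H_1). \tag{4}$$
Both are attained by $\boldsymbol w(p)$.

Theorem 1 of Section II proves them for all $n$ when $\rho_B$ is maximally mixed. Section III derives an operator inequality for each gap when $n\ge9$. From it, Theorem 2 of Section IV proves (3) and (4) for arbitrary states, provided that $n\ge9$ and the gap is sufficiently narrow. Every gap is that narrow when $n$ is large. Under the same conditions, Theorem 3 of Section V gives the extremal random coding exponent.

The induction in Section III follows the two reflections used in [9], which also underlie the castling argument of [11]. A qualitative stability theorem for certain scalar sums of projections was given in [12]; here we need exact first-order terms. Definition 1 borrows the idea of Matsumoto's reverse tests [13], and Section IV adapts the localization technique familiar from Schrödinger operators.

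## II. Extremality with maximally mixed side information

Fix a gap, and put
$$\ell=\tfrac12\ln(\lambda_-\lambda_+),\qquad \gamma=\tfrac12\ln(\lambda_+/\lambda_-),\qquad \eta=Z-\ell.$$
For $0\le\alpha\le\beta\le2$, define $f=f_{\alpha,\beta}$ by
$$f'(\eta)=2\,\frac{e^{(1-\alpha)(\eta-\eta_0)}-e^{(1-\beta)(\eta-\eta_0)}}{\beta-\alpha},\qquad f(\pm\gamma)=0. \tag{5}$$
A suitable $\eta_0\in(-\gamma,\gamma)$ exists by the intermediate value theorem. For $\alpha=\beta$ we take the limit.

**Lemma 1.** *If $\mathbb Ef_{\alpha,\beta}(\eta)\ge0$ for all $0\le\alpha\le\beta\le2$, then (3) and (4) hold.*

*Proof of Lemma 1.* Let $u_\alpha=(e^{(1-\alpha)\eta}-1)/(1-\alpha)$ and $u_1=\eta$. Then $\mathbb Eu_\alpha$ is a strictly increasing function of $H_\alpha$. For $\alpha<\beta$, the function $f$ is a linear combination of $u_\alpha,u_\beta,1$ with a positive coefficient on $u_\alpha$. Its mean vanishes for $\boldsymbol w(p)$, which gives (3). The function $f_{1,1}=\eta^2-\gamma^2$ gives (4). ∎

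**Theorem 1.** *For every $n\ge2$ and every gap, (3) and (4) hold for all states with $\rho_B=1/\dim B$.*

*Proof of Theorem 1.* By continuity, it suffices to show $\mathbb Ef\ge0$ for $0<\alpha<\beta\le2$. The operators $M_i=(\dim B)\rho_i$ sum to $1$, and
$$(\dim B)\,\mathbb Ef=\sum_i\operatorname{Tr}F(M_i),\qquad F(x)=xf(-\ln x-\ell),\quad F(0)=0.$$
Suppose that this continuous functional can be negative. Take a minimizer in the least dimension where this happens. Then only scalars commute with all $M_i$, since otherwise a direct summand would have a negative value.

It follows that $(X_i)\mapsto\sum_i\sqrt{-1}\,[X_i,M_i]$ maps the Hermitian tuples onto the traceless Hermitian operators. By the implicit function theorem, any small change of the nonzero eigenvalues that preserves their total can be compensated by unitary conjugations. Thus the list $(x_j)$ of all nonzero eigenvalues locally minimizes $\sum_jF(x_j)$ with a fixed sum.

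We have $F''(x)=c_1x^{\beta-2}-c_2x^{\alpha-2}$ with $c_1,c_2>0$. This function changes sign once, from negative to positive. It increases up to its maximum, if there is one, and is strictly concave while it increases.

Suppose that $x_1<x_2$. Stationarity gives $\int_{x_1}^{x_2}F''=0$. Let $x_3$ maximize $F''$ on $[x_1,x_2]$. Then
$$0\ge\int_{x_1}^{x_3}F''>\tfrac12(x_3-x_1)\big(F''(x_1)+F''(x_3)\big).$$
Hence $F''(x_1)+F''(x_2)<0$, which contradicts local minimality.

Therefore all $x_j$ equal some $1/\lambda$, and the $\lambda M_i$ are projections with sum $\lambda1$. So $\lambda\in\Sigma_n$ lies outside the gap, where $f\ge0$. This is a contradiction. ∎

The bounds remain sharp in this class, because $\boldsymbol w(p)$ can be given a maximally mixed marginal for every rational $p$.

## III. Inequalities for sums of contractions

Let $K_i:C_i\to B$, $1\le i\le n$, be operators between finite-dimensional spaces. Equip $L(B)$ with the trace $\tau=d\operatorname{Tr}$, and $\bigoplus_iL(C_i)$ with $\tau=\operatorname{Tr}$. The maps
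$$D\mapsto\bigoplus_iK_i^\dagger DK_i,\qquad E\mapsto\frac1d\sum_iK_iE_iK_i^\dagger$$
are mutually adjoint. A *system* of the first or second kind is the first or second of these maps, written $\Phi:\mathcal N\to\mathcal N'$, subject to $\Phi(1)\le1$. For Hermitian $D\in\mathcal N$, put
$$T=\Phi^*(1),\qquad \mathcal E(D)=\tau(D^2T)-\tau(\Phi(D)^2).$$
We use two elementary facts.

**(S1)** Put $P=\bigoplus_iK_iK_i^\dagger$ for the first kind, and $P=d^{-1}(K_i^\dagger K_j)_{ij}$ for the second. Then $0\le P\le1$, and every such $P$ occurs. Respectively, $T=d^{-1}\sum_iP_i$ or $T=d\bigoplus_iP_{ii}$, and $\mathcal E(D)$ equals $1$ or $d$ times $\operatorname{Tr}DPD(1-P)$. Thus $\mathcal E\ge0$ and $T\le d$. Replacing $P$ by $1-P$ preserves $\mathcal E$ and replaces $T$ by $d-T$.

**(S2)** If $Y\ge T$ is invertible, then $Y^{-1/2}\Phi^*(\cdot)Y^{-1/2}$ is a system of the other kind, whose operator $T$ is $\Phi(Y^{-1})$. The Kadison–Schwarz inequality gives $\Phi^*(E)Y^{-1}\Phi^*(E)\le\Phi^*(E^2)$ for Hermitian $E$.

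**Definition 1.** A function $g$ is *admissible* on $J\subset\mathbb R$ if
$$\mathcal E(D)+\sum_rg(z_r)\,\tau(D^2\mu_r)\ge0$$
for every system of either kind, every Hermitian $D$, and all finite families $z_r\in J$ and $\mu_r\ge0$ in $\mathcal N$ with $\sum_r\mu_r=1$ and $\sum_rz_r\mu_r=T$.

By (S1), if $g$ is admissible on $\mathbb R$, then so is $g(d-\cdot)$.

**Lemma 2.** *Let $g$ be 1-Lipschitz and admissible on $\mathbb R$. If $-\Delta\le T-Y\le\Delta$, then $\mathcal E(D)+\tau(D^2g(Y))+\tau(D^2\Delta)\ge0$.*

*Proof of Lemma 2.* Put $S=(1-\epsilon\Delta)^{1/2}$. Place the weights $\frac\epsilon2(\Delta\pm(T-Y))$ at $\pm1/\epsilon$. At each eigenvalue of $S^{-1}YS^{-1}$, with spectral projection $\Pi$, place the weight $S\Pi S$. Apply Definition 1 and let $\epsilon\to0$. ∎

**Lemma 3.** *Let $g$ be admissible on $[0,U]$, and let $c>0$ satisfy $c(u+g(u))\le1$ there. Put $\bar t=\max\{t,1/U\}$ and $\phi(t)=\bar t/(1-cg(1/\bar t))$. Then $\phi(t)-t$ is admissible on $\mathbb R$.*

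*Proof of Lemma 3.* Given $(z_r,\mu_r)$ and $D$, put
$$Y=\sum_r\bar z_r\mu_r\ge T,\qquad u_r=1/\bar z_r,\qquad E=\Phi(D),\qquad F=\Phi^*(E).$$
For real $z$, let $N=Y^{-1/2+\mathrm iz}$ and $\nu_r=\bar z_rN^\dagger\mu_rN$. Then $\sum_r\nu_r=1$ and $\sum_ru_r\nu_r=Y^{-1}$. Let
$$S=\sum_r\big(1-c(u_r+g(u_r))\big)\nu_r\ge0.$$

Apply admissibility to the system of (S2), with weights $\Phi(\nu_r)$ at $u_r$ and $1-\Phi(1)$ at $0$. This yields
$$c\,\tau(Y^{-1}FY^{-1}F)\le\tau\big(E^2(1-\Phi(S))\big).$$
By (S2), also $\tau(SFY^{-1}F)\le\tau(E^2\Phi(S))$. Note that $S+cY^{-1}=N^\dagger AN$, where $A=\sum_r\bar z_r^2\mu_r/\phi(z_r)$. Adding the two inequalities gives
$$\tau\big(A(NFN^\dagger)^2\big)\le\tau(E^2).$$

The solution of $(YX+XY)/2=F$ is
$$X=\int Y^{-1/2+\mathrm iz}FY^{-1/2-\mathrm iz}\frac{dz}{\cosh\pi z}, \tag{6}$$
as one checks in an eigenbasis of $Y$. The measure has unit mass, so convexity gives $\tau(AX^2)\le\tau(E^2)$. Therefore
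$$\tau(E^2)=\tau(FD)=\sum_r\bar z_r\operatorname{Re}\tau(X\mu_rD)\le\tfrac12\tau(E^2)+\tfrac12\sum_r\phi(z_r)\tau(D^2\mu_r).$$
This is the claim. ∎

**Lemma 4.** *Let $e,s\in(0,1)$ satisfy $(1-e)(1-s)\ge\frac12$, and put $p(t)=(1-e)t+e/d$. Let $\phi(t)=(1-s)t$ for $t\le0$, and $\phi(t)=\max\{(1-s)t,\,t^2/p(t)\}$ for $t\ge0$. Then $\phi(t)-t$ is admissible on $\mathbb R$.*

*Proof of Lemma 4.* Take $E,F$ as above, and apply (S2) with $Y=T$ on the support of $T$. Together with (S1), it gives
$$\tau(F^2T^{-1})\le\tau(E^2),\qquad \tau\big((FT^{-1})^2\big)\le d\,\tau(E^2).$$
Combine these with weights $1-e$ and $e/d$, and apply the Cauchy–Schwarz inequality to $\tau(E^2)=\tau(FD)$. With $\Pi_\lambda$ the spectral projections of $T$, we obtain
$$\tau(\Phi(D)^2)\le\sum_{\lambda,\mu}\frac{2\lambda\mu}{p(\lambda)+p(\mu)}\,\tau(D\Pi_\lambda D\Pi_\mu). \tag{7}$$

For $\mu\ge0$, put $h_\mu=\mu/p(\mu)$ and $k_\mu=\max\{h_\mu,1-s\}$. Define the affine function
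$$l_\mu(t)=(h_\mu+k_\mu)t-h_\mu k_\mu p(t).$$
For $t\ge0$, we have $l_\mu(t)\le t^2/p(t)$ unless $h_\mu<h_t<k_\mu=1-s$, and in that case $l_\mu(t)\le(1-s)t$. Moreover $l_\mu(0)\le0$ and $l_\mu'\ge1-s$. Hence $l_\mu\le\phi$ on $\mathbb R$, and
$$\sum_r\phi(z_r)\tau(D^2\mu_r)\ge\sum_{\lambda,\mu}l_\mu(\lambda)\,\tau(D\Pi_\lambda D\Pi_\mu).$$

Finally,
$$l_\mu(\lambda)+l_\lambda(\mu)=h_\lambda h_\mu\big(p(\lambda)+p(\mu)\big)+(h_\lambda-h_\mu)\big(k_\mu p(\lambda)-k_\lambda p(\mu)\big).$$
The first term is at least $4\lambda\mu/(p(\lambda)+p(\mu))$. The ratio $k_t/p(t)$ is proportional to $k_t(1-(1-e)h_t)$, which is nonincreasing because $(1-e)(1-s)\ge\frac12$. So the second term is nonnegative, and (7) completes the proof. ∎

We call $(a,b)=(\lambda_-/d,\lambda_+/d)$ a *normalized gap*, and put $m=\sqrt{ab}$. The normalized gaps are $(t_{k-1},t_k)$ for $k\ge2$, and $(d-t_k,d-t_{k-1})$ for $k\ge1$. This family is invariant under $t\mapsto1/t$.

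**Lemma 5.** *Let $n\ge9$, and let $(a,b)$ be a normalized gap. Suppose that $\varphi(a)=\varphi(b)=0$ and $2\le\varphi''\le2.02$ on an interval $J\supset[a,b]$. Then there are a 1-Lipschitz function $g$, admissible on $\mathbb R$ and vanishing at $a$ and $b$, and a number $0<w\le4\sqrt{m(b-a)}$, such that*
$$wg(t)\le\varphi(t)-\tfrac1{50}\operatorname{dist}(t,\{a,b\})^2\qquad(t\in J). \tag{8}$$

*Proof of Lemma 5.* By the reflection $t\mapsto d-t$, it suffices to construct $g$ for the interval $(t_{k-1},t_k)$, $k\ge1$. Let $\Lambda$ be its length. The absolute slopes $\varphi_a,\varphi_b$ of $\varphi$ at its left and right endpoints lie in $[\Lambda,1.01\Lambda]$.

Put $[j]=(q^j-q^{-j})/(q-q^{-1})$, so that $t_j=[j]/[j+1]$. Since $d\ge3$, we have $q^2>6.85$, $dt_j<1.146$ and $dt_j^2<0.4377$.

*Step 1: the functions.* Set
$$e=0.29,\qquad s=\frac{e\,\varphi_a}{dt_k\,\varphi_b},\qquad s_j=2^{1-j}s,\qquad e_j=\frac{2^{1-j}e}{dt_j},\qquad E_j=\sum_{i\le j}e_i.$$
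Then $s\le0.293$ and $E_j+e_j\le0.58$. Let $c_1=3/5$ and $c_j=1$ for $j\ge2$. Define $L_1=0$ and $L_{j+1}=L_j/(2t_j^2)+c_j/t_j$. Solving this recursion gives, for $j\le k$,
$$\frac{L_j(t_j-t_{j-1})}{s_j}=\frac{t_j}s\sum_{i<j}\frac{2^ic_i}{[i][i+1]}\le\frac{1.01\,dt_k^2}{e}\Big(\frac25+\frac{1/6}{1-2q^{-2}}\Big)<0.97. \tag{9}$$

Define
$$O_j(t)=s_j(t_{j-1}-t)+L_j(t_{j-1}-t)^2,\qquad \frac{e_j}{I_j(t)}=\frac1{t-t_j}-\frac{E_j}{t-t_{j-1}}.$$
To the left of the point where its slope reaches $-1$, the function $O_j$ is continued linearly. Let $g_j$ equal $O_j$ for $t\le t_{j-1}$, $\max\{O_j,I_j\}$ on $[t_{j-1},t_j]$, and $I_j$ for $t\ge t_j$. Then $g_j$ is 1-Lipschitz, and it is nonpositive on $[t_{j-1},t_j]$. By Lemma 4, $g_1$ is admissible.

*Step 2: the induction.* Suppose that $g_j$ is admissible, where $j<k$. In this step, write $a=t_j$ and $b=t_{j+1}$. We apply Lemma 3 to $g_j(d-\cdot)$ with $c=a/2$. For $t\ge1/U$, the resulting function is $ty/(1-y)$, where $y=cg_j(d-1/t)$. This expression increases with $y$, so the two branches can be treated separately.

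For $y=cI_j(d-1/t)$ and $t>a$, substitution gives
$$e_{j+1}\frac{1-y}{ty}=\frac1{t-b}-\frac{E_j\,a/b}{t-a}-\frac{e_{j+1}}t\ge\frac{e_{j+1}}{I_{j+1}(t)}.$$
Here $y\le\frac12$, because $I_j(t')\le t'-t_j\le1/b$ for $t_j\le t'\le d$. Both sides have the same sign, so $ty/(1-y)\le I_{j+1}(t)$. The hypothesis $c/t+y\le1$ of Lemma 3 also follows for $a\le t\le\infty$.

For the other branch, write
$$t=a(1-\xi),\quad \varsigma=s_{j+1}\le\tfrac16,\quad A_0=\frac{L_j}{2a},\quad A=A_0+c_j,\quad G=\varsigma\xi+A\xi^2.$$
Then $y\le\varsigma\xi/(1-\xi)+A_0\xi^2/(1-\xi)^2$. Consequently $y\le G/(1-\xi+G)$, and so $ty/(1-y)\le aG$, whenever
$$\frac{A_0}{1-\xi}+\frac{(\varsigma+A\xi)^2}{1-\xi+G}\le A. \tag{10}$$
For $a\le t\le b$, (9) gives $A|\xi|\le\varsigma$, so the left side of (10) is at most $A_0+\varsigma^2\le A$. We choose $1/U=a(1-\xi_*)$ as follows.

- If $j\ge2$, take $\xi_*=(1-\varsigma)/(2A)$. For $0\le\xi\le\xi_*$, we have $A(1-\xi)\ge A_0+\frac{1+\varsigma}2\ge A_0+(\varsigma+A\xi)^2$, which gives (10). The recursion gives $A>2$, so $\xi_*\le\frac14$ and $c/t+y\le(\frac12+\xi)/(1-\xi)\le1$. The function $t+O_{j+1}(t)$ is constant for $t\le1/U$, as is the function $\phi$ of Lemma 3.
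- If $j=1$, take $\xi_*=3/7$. For $0\le\xi\le\xi_*$, the left side of (10) is less than $0.32$, and $c/t+y=(\frac12+\varsigma\xi)/(1-\xi)\le1$. For $t\le1/U$,
$$\frac{\phi(t)}a=\frac{4/7}{1-3\varsigma/4}\le1-\frac5{12}(1-\varsigma)^2=\min_t\frac{t+O_2(t)}a.$$
By convexity, this inequality needs checking only at $\varsigma=0$ and $\varsigma=\frac16$.

Thus $\phi(t)-t\le g_{j+1}(t)$ everywhere, and $g_{j+1}$ is admissible.

*Step 3: comparison.* Take $g=g_k$ and $w=\varphi_b/e_k=\varphi_a/s_k$. By Taylor's theorem and (9),
$$\varphi-wO_k\ge(1-1.01\cdot0.97)(t-t_{k-1})^2\ge0.02\,(t-t_{k-1})^2.$$
With $z=(t-t_k)/\Lambda\ge-1$ and $E_k\le\frac23$, we also have
$$wI_k\le\varphi_b\Lambda\Big(z+\frac{2z^2}{3+z}\Big).$$
For $z\ge-\frac12$, compare this with $\varphi\ge\varphi_b\Lambda z+\Lambda^2z^2$. For $z\le-\frac12$, compare it with $\varphi\ge1.01\Lambda^2z(1+z)$. In both cases $\varphi-wI_k\ge0.19\operatorname{dist}^2$. This proves (8).

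Finally, $w\le4\Lambda\,2^{k-1}$. For the original gap, $\Lambda/m$ is at most $1/([k-1][k+1])$ or $1/([k][k+2])$, according to its type. Hence $\Lambda/m\le4^{1-k}$, which gives the bound on $w$. ∎

## IV. Extremality with arbitrary quantum side information

Let $n\ge9$. Fix a small $\varepsilon>0$, put $\delta=\varepsilon^2$, and suppose that $\gamma$ is sufficiently small in terms of $\varepsilon$. The letters $c,C$ denote positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$. A term $o(1)$ tends to zero with $\varepsilon$, uniformly in all other data.

Restrict $B$ to the support of $\rho_B$, and let $C_i$ be the support of $\rho_i$. The tuples $\xi=(\xi_i:C_i\to B)$ form a Hilbert space with the Hilbert–Schmidt inner product. The algebra $L(B)$ acts on it from the left, and $\bigoplus_iL(C_i)$ acts from the right. Put
$$\psi=(\rho_i^{1/2}),\qquad \sigma=\rho_B/d,\qquad x=\ln\sigma,\qquad y=\ln\Big(m\bigoplus_i\rho_i\Big).$$
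Here $x$ acts from the left and $y$ from the right. In the vector $\psi$, the operator $x-y$ has the distribution of $\eta$, and we denote it by $\eta$.

For $X\in L(B)$, write $\langle X\rangle=\tau(\sigma X)$. Decompose $X=\sum_\nu X_\nu$ with $[x,X_\nu]=\nu X_\nu$. The vectors $X_\nu\psi$ are mutually orthogonal, and
$$\|[e^{\mathrm iz\eta},X]\psi\|^2=\sum_\nu|e^{\mathrm iz\nu}-1|^2\,\|X_\nu\psi\|^2. \tag{11}$$
We also write $\xi\diamond\zeta=d^{-1}\sum_i\xi_i\zeta_i^\dagger$ and $\mathcal JX=(\sigma X+X\sigma)/2$. By (6), the map $\mathcal J^{-1}$ is positive.

Choose two smooth even functions by rescaling fixed ones. The first, $0\le\omega\le1$, equals $1$ on $[-\varepsilon,\varepsilon]$ and vanishes outside $[-2\varepsilon,2\varepsilon]$. The second, $\chi\ge0$, is supported in $[-\delta,\delta]$ and has $\int\chi^2=1$. Put $\chi_\lambda=\chi(x-\lambda)$, and define
$$h=\sinh\gamma,\qquad v_0(\eta)=e^\eta-\cosh\gamma,\qquad v=\omega v_0,\qquad Q(\eta)=2(\cosh\eta-\cosh\gamma).$$
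Thus $v(\pm\gamma)=\pm h$ and $v_0^2-h^2=e^\eta Q$. Let
$$Y=\mathcal J^{-1}\operatorname{Re}(v\psi\diamond\psi),\qquad V=\int\chi_\lambda Y\chi_\lambda\,d\lambda,\qquad R=(v-V)\psi,$$
$$G=\mathbb Ev^2-\langle V^2\rangle,\qquad N=\big\langle\operatorname{dist}(V,\{\pm h\})^2\big\rangle.$$
The operator $V$ is a smoothed conditional expectation of $v(\eta)$.

The setting is symmetric. Exchanging the two algebras replaces $\eta$ by $-\eta$, the normalized gap by its inverse, and systems of the first kind by those of the second. Let $V',R',G',N'$ be the mirror objects, and put
$$\mathcal Z=\mathbb E\big[\min\{1,\eta^2\};\ \omega(\eta)<\tfrac12\big],\qquad \mathcal G=G+G'+N+N'+\mathcal Z.$$
The next two lemmas hold together with their mirror images.

**Lemma 6.** *We have $\|V\|\le C\varepsilon$, and $V_\nu=0$ for $|\nu|>2\delta$. Moreover,*
$$\|R\|^2\le G,\qquad \|[x,V]\psi\|^2\le C\delta^2G,\qquad \|(v^2-V^2)\psi\|^2\le C\varepsilon^2G, \tag{12}$$
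$$\mathbb E[Q^2;|\eta|\le2\varepsilon]\le C\varepsilon^2\mathcal G,\qquad \Pr(|\eta|>\varepsilon/4)\le C\varepsilon^{-2}\mathcal G. \tag{13}$$

*Proof of Lemma 6.* Write $v(\eta)=\int\hat v(z)e^{\mathrm iz\eta}dz$. By scaling, $\int|\hat v|\le C\varepsilon$ and $\int|z\hat v|\le C$. Each operator $e^{\mathrm iz\eta}\psi\diamond\psi$ has the form $\sigma^{1/2}X\sigma^{1/2}$ with $\|X\|\le1$. Hence (6) gives $\|V\|\le\|Y\|\le C\varepsilon$.

We have $V_\nu=k(\nu)Y_\nu$, where $k=\chi*\chi$ is supported in $[-2\delta,2\delta]$ and satisfies
$$c\min\{1,\nu^2/\delta^2\}\le1-k(\nu)\le\min\{1,C\nu^2/\delta^2\}.$$
By the definition of $Y$,
$$\operatorname{Re}\langle(v-Y)\psi,X\psi\rangle=0\quad\text{for every Hermitian }X\in L(B). \tag{14}$$
Therefore
$$G=\|(v-Y)\psi\|^2+\sum_\nu\big(1-k(\nu)^2\big)\|Y_\nu\psi\|^2. \tag{15}$$
The same formula with $(1-k)^2$ in place of $1-k^2$ gives $\|R\|^2$. This proves the first two bounds in (12). The third follows from (11) and the identity $(v^2-V^2)\psi=vR+VR+[v,V]\psi$.

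Since $\|(V^2-h^2)\psi\|^2\le C\varepsilon^2N$, we get $\mathbb E(v^2-h^2)^2\le C\varepsilon^2\mathcal G$. Where $\omega\ge\frac12$, we have $|Q|\le C|v^2-h^2|$. On the rest of $[-2\varepsilon,2\varepsilon]$, we have $Q^2\le C\varepsilon^2\eta^2$. This proves the first bound in (13), and the second follows from it and the definition of $\mathcal Z$. ∎

Let $V_{\rm in}$ be obtained by clipping the eigenvalues of $V$ to $[-\delta,\delta]$, and put $V_{\rm out}=V-V_{\rm in}$.

**Lemma 7.** *Suppose that $\varphi(\pm h)=0$ and $2\le\varphi''\le2.02$ on an interval containing $\pm h$ and the spectrum of $V$. Then*
$$\langle\varphi(V)\rangle\ge0.01\,N+0.98\,\langle V_{\rm out}^2\rangle-\varepsilon\mathcal G. \tag{16}$$

*Proof of Lemma 7.* Let $1_\lambda$ be the indicator of $|y-\lambda|\le\varepsilon/2$. Let $P_\lambda$ be the corresponding spectral projection of $\bigoplus_i\rho_i$, acting from the left. Consider the system of the first kind with
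$$P=\int\chi_\lambda P_\lambda\chi_\lambda\,d\lambda,\qquad D=\sigma^{1/2}.$$

*The operator $T$.* If $T_\lambda$ belongs to $P_\lambda$, then $\sigma T_\lambda=m(e^\eta1_\lambda\psi)\diamond\psi$. Hence
$$\mathcal J\Big(\frac Tm-\cosh\gamma-V\Big)=\int\operatorname{Re}\big(u_\lambda\chi_\lambda\psi\diamond\chi_\lambda\psi\big)\,d\lambda,\qquad u_\lambda=e^\eta1_\lambda-\cosh\gamma-v.$$
We have $u_\lambda\chi_\lambda1_\lambda=0$. So both copies of $\chi_\lambda\psi$ may be replaced by $\xi_\lambda=(1-1_\lambda)\chi_\lambda\psi$. On the support of this vector, $|u_\lambda|\le2$ and $|\eta|>\varepsilon/4$. Put
$$\Delta=\tfrac12\mathcal J^{-1}\int\big(u_\lambda\xi_\lambda\diamond u_\lambda\xi_\lambda+\xi_\lambda\diamond\xi_\lambda\big)\,d\lambda.$$
By (13),
$$-\Delta\le\frac Tm-\cosh\gamma-V\le\Delta,\qquad \langle\Delta\rangle\le\tfrac52\Pr(|\eta|>\varepsilon/4)\le C_\varepsilon\mathcal G. \tag{17}$$

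*The quantity $\mathcal E$.* By (S1),
$$\frac{\mathcal E(D)}m=\iint_{|\lambda-\mu|\le2\delta}\|(1-P_\mu)\Gamma\psi\|^2\,d\lambda\,d\mu,\qquad \Gamma=\chi_\lambda\chi_\mu e^{\eta/2}1_\lambda.$$
For fixed $y$, interpolate $\Gamma$ at $\eta=\pm\gamma$ by $\Gamma_0(y)+\Gamma_1(y)v(-\eta)$. The coefficients are bounded by $C_\varepsilon1_\lambda$, and they vanish unless $|y-\mu|\le2\delta$. The interpolation error is at most $C_\varepsilon1_\lambda\min\{1,|Q|\}$.

Now $v(-\eta)\psi=V'\psi+R'$, and $V'$ shifts $y$ by at most $2\delta$. So $(\Gamma_0+\Gamma_1V')\psi$ is a right multiple of $1_\mu\psi$, and $1-P_\mu$ annihilates it. Integrating the remaining terms and using (12) and (13), we obtain
$$\mathcal E(D)/m\le C_\varepsilon\big(\|R'\|^2+\mathbb E\min\{1,Q^2\}\big)\le C_\varepsilon\mathcal G. \tag{18}$$

*Conclusion.* Apply Lemma 5 to $t\mapsto m^2\varphi(t/m-\cosh\gamma)$. Put
$$\kappa=w/m\le4\sqrt{2h},\qquad \tilde g(z)=\frac\kappa m\,g\big(m(\cosh\gamma+z)\big).$$
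Lemma 2, (17) and (18) give $\langle\tilde g(V)\rangle\ge-\kappa C_\varepsilon\mathcal G\ge-\varepsilon\mathcal G$ for small $\gamma$.

Let $r=\operatorname{dist}(z,\{\pm h\})$. By (8), $\varphi-\tilde g\ge r^2/50$. For $|z|>\delta$ and small $\gamma$, we also have $\varphi-\tilde g\ge r^2-\kappa r\ge0.99r^2$. These bounds prove (16). ∎

**Theorem 2.** *There is an absolute constant $\gamma_0>0$ with the following property. For every $n\ge9$ and every gap with $\gamma\le\gamma_0$, the bounds (3) and (4) hold for all states. This covers all but finitely many gaps for each $n\ge9$, and all gaps when $n/(n-1)\le e^{2\gamma_0}$.*

*Proof of Theorem 2.* Let $f=f_{\alpha,\beta}$. By (5), the function $f/Q$ has uniformly bounded derivatives near $0$. Its value there is $1+O(\gamma)$, and its slope is $\varrho+O(\gamma)$, where
$$\varrho=(2-\alpha-\beta)/3\in[-\tfrac23,\tfrac23].$$
Interpolate $f/Q$ at $\pm\gamma$ by $\pi_+e^\eta+\pi_-e^{-\eta}$. Then $\pi_\pm=(1\pm\varrho)/2+O(\gamma)\ge\frac18$, and the interpolation error is $O(|Q|)$. Put
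$$M(\eta)=\pi_+\big(v(\eta)^2-h^2\big)+\pi_-\big(v(-\eta)^2-h^2\big).$$
Since $v_0^2-h^2=e^\eta Q$, we obtain
$$f-M\ge(1-o(1))(1-\omega^2)\eta^2-CQ^2\qquad(|\eta|\le2\varepsilon). \tag{19}$$
For $|\eta|>2\varepsilon$, we have $M<0$ and $f\ge c\min\{1,\eta^2\}$. Thus (13) gives
$$\mathbb Ef\ge\mathbb EM+c\mathcal Z-C\varepsilon^2\mathcal G.$$
Lemma 7 and its mirror image, with $\varphi(z)=z^2-h^2$, give
$$\mathbb EM\ge c(G+G'+N+N')+0.98\,\pi_+\langle V_{\rm out}^2\rangle-2\varepsilon\mathcal G. \tag{20}$$
Hence $\mathbb Ef\ge(c-o(1))\mathcal G\ge0$, once $\varepsilon$ and then $\gamma_0$ are fixed small enough. Lemma 1 now applies.

The last assertion follows from (2). The ratios $\lambda_+/\lambda_-$ tend to $1$ along both sequences of gaps, and the largest is $n/(n-1)$. ∎

For large $n$, Theorem 2 gives the infimum of $H_\alpha$ at every value of $H_\beta$. The infimum equals $H_\beta$ exactly when $e^{H_\beta}\in\Sigma_n$. The varentropy determines the second-order rate of compression with quantum side information [14]. Thus, for large $n$, (4) gives the least dispersion of that task when the entropy lies in a gap.

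**Remark 1.** Let $\rho_{AB}$ be a bipartite state with $\dim A=d$. Let $U_1,\dots,U_{d^2}$ be the Weyl unitaries on $A$. The state $\rho_i=U_i\rho_{AB}U_i^\dagger/d^2$ has entropies $H_\alpha(A|B)+\ln d$, where $H_\alpha(A|B)$ is the Petz conditional entropy of $\rho_{AB}$. The bounds of Theorems 1 and 2 with $n=d^2$ therefore apply to fully quantum states, under the corresponding hypotheses.

## V. Classical–quantum channels

A channel $W$ assigns a density operator $W_i$ to each of $n$ inputs. Under the uniform input distribution, its state is $\rho_i=W_i/n$ and its Holevo information is $I(W)=\ln n-H_1(\rho)$. For $0\le\theta\le1$, put $\alpha=1/(1+\theta)$ and
$$E_0(\theta,W)=\theta\ln n-\ln\operatorname{Tr}\Big(\sum_i\rho_i^\alpha\Big)^{1/\alpha},\qquad E_{\rm r}(R_0,W)=\max_{0\le\theta\le1}\{E_0(\theta,W)-\theta R_0\}.$$
The random coding exponent $E_{\rm r}$ is achievable at rate $R_0$ [15].

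Taking the direct sum of the cyclic shifts of $\boldsymbol w(p)$ makes its input distribution uniform. Let $W^{(p)}$ be the resulting channel. It satisfies
$$E_0(\theta,W^{(p)})=\theta\ln n-\ln\big(p\lambda_-^\theta+(1-p)\lambda_+^\theta\big).$$

**Theorem 3.** *There is an absolute constant $\gamma_1>0$ with the following property. Let $n\ge9$, and fix a gap with $\gamma\le\gamma_1$. If an $n$-input channel satisfies $I(W)=I(W^{(p)})$, then*
$$E_0(\theta,W)\le E_0(\theta,W^{(p)})\quad(0\le\theta\le1),\qquad E_{\rm r}(R_0,W)\le E_{\rm r}(R_0,W^{(p)})\quad(R_0\ge0).$$

*Proof of Theorem 3.* We keep the notation of Section IV. Let $\theta>0$ and $s=1-\alpha\le\frac12$. Define affine functions $\mathcal L,A,K$ by
$$\mathcal L(\pm\gamma)=e^{\pm\theta\gamma},\qquad A(\pm h)=e^{\pm s\theta\gamma},\qquad K(\pm h)=e^{\pm s\gamma/2}.$$
The slopes of $A$ and $K$ are $A_1=s\theta(1+O(\gamma))$ and $K_1=\frac s2(1+O(\gamma))$. It suffices to show that
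$$S:=e^{-\theta\ell}\operatorname{Tr}\Big(\sum_i\rho_i^\alpha\Big)^{1/\alpha}\ge\mathbb E\mathcal L(\eta).$$

Apply Young's trace inequality to $\sum_i\rho_i^\alpha$ and $e^{s\theta\ell}\rho_B^{s/2}A(V)\rho_B^{s/2}$. Then use the Araki–Lieb–Thirring inequality [16] in the form $\operatorname{Tr}(\rho_B^{s/2}X\rho_B^{s/2})^{1/s}\le\operatorname{Tr}\rho_BX^{1/s}$ for $X\ge0$. With $\zeta=e^{s\eta/2}\psi$, this gives
$$S\ge\frac{A(0)}\alpha\,\mathbb Ee^{s\eta}+\frac{A_1}\alpha\langle\zeta,V\zeta\rangle-\theta\langle A(V)^{1/s}\rangle. \tag{21}$$

*Step 1: the middle term.* Put
$$r=\big(e^{s\eta/2}-K(v_0)\big)1_{|\eta|\le2\varepsilon},\qquad u=\big(e^{s\eta/2}-K(v)-r\big)/K_1.$$
For $|\eta|\le2\varepsilon$, we have $r=-\frac18s(2-s)(1+O(\varepsilon))Q$ and $u=(1-\omega)v_0$. By (13), $\|r\psi\|^2\le C\varepsilon^2\mathcal G$. Write
$$\zeta=K(V)\psi+\xi,\qquad \xi=K_1R+r\psi+K_1u\psi.$$
Then $|\langle\xi,V\xi\rangle|\le C\varepsilon(\mathcal G+\mathbb Eu^2)$. Three cross terms remain.

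First, (14) gives $\operatorname{Re}\langle R,V\psi\rangle=\sum_\nu k(1-k)\|Y_\nu\psi\|^2\ge0$. Similarly, (14) and (15) give
$$|\operatorname{Re}\langle R,V^2\psi\rangle|\le C\sqrt G\,\delta^{-1}\|[x,V^2]\psi\|\le C\varepsilon G.$$
The last step uses (12), and the bound $\|X\psi\|\le C\|X^\dagger\psi\|$ for operators with $X_\nu=0$ when $|\nu|>4\delta$.

Second, (12) gives $\langle r\psi,VK(V)\psi\rangle=\mathbb E[rvK(v)]+O(\varepsilon\mathcal G)$.

Third, split $u=u_1+u_2$, where $u_1=u1_{|\eta|\le\sqrt\varepsilon}$. The operator $VK(V)$ has norm at most $C\varepsilon$ and shifts $\eta$ by at most $4\delta$. Since $\Pr(|\eta|>\sqrt\varepsilon/2)\le C\mathcal G/\varepsilon$,
$$|\langle u_2\psi,VK(V)\psi\rangle|\le C\sqrt{\varepsilon\mathcal G}\,\|u\psi\|.$$
For $u_1$, put $X=V_{\rm in}K(V)$. This is a 2-Lipschitz function of $V$ with norm at most $2\delta$. Thus, in the Hilbert–Schmidt norm of $\tau$,
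$$\|[\sigma^{1/2},X]\|_2\le2\|[\sigma^{1/2},V]\|_2\le C\delta\sqrt G.$$
The square of the left side equals $\sum_\nu(e^{\nu/2}-1)^2\|X_\nu\psi\|^2$. By (11), the commutator of $X$ with $\omega(2\eta)$, applied to $\psi$, therefore has norm at most $C(\delta/\varepsilon)\sqrt G$. Together with (13), this gives $\|(1-\omega(2\eta))X\psi\|\le C\varepsilon\sqrt{\mathcal G}$. As $u_1$ vanishes for $|\eta|\le\varepsilon$, only $V_{\rm out}$ contributes to leading order.

Combining these estimates, we have
$$\langle\zeta,V\zeta\rangle\ge\langle VK(V)^2\rangle+2\mathbb E[rvK(v)]-s(1+o(1))\|u_1\psi\|\,\|V_{\rm out}\psi\|-o(1)(\mathcal G+\mathbb Eu^2). \tag{22}$$

*Step 2: the scalar functions.* After inserting (22) into (21), the leading terms in $V$ are $\langle F(V)\rangle$, where
$$F(z)=\alpha^{-1}A_1zK(z)^2-\theta A(z)^{1/s}.$$
Differentiation gives $F'(\pm h)=O(s^3\gamma)$, and $F''=s^3\alpha^{-2}(1+o(1))$ for $|z|\le C\varepsilon$. Hence
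$$F(z)=\frac{s^2}{2\alpha}\,\theta'\varphi(z)+F_0+F_1z,$$
where $\varphi$ is as in Lemma 7, $\theta'=\theta(1+o(1))$, and $F_1=O(s^3\gamma)$.

Since $\langle V\rangle=\mathbb Ev$, the affine part can be moved into the expectation over $\eta$. The resulting function of $\eta$ agrees with $\mathcal L$ at $\pm\gamma$. We obtain
$$\frac{2\alpha}{s^2}(S-\mathbb E\mathcal L)\ge\mathbb E\tilde f+\theta'\langle\varphi(V)\rangle-2\theta(1+o(1))\|u_1\psi\|\,\|V_{\rm out}\psi\|-o(1)(\mathcal G+\mathbb Eu^2), \tag{23}$$
where
$$\tilde f=(1+O(\gamma))f_{\alpha,1}+O(\gamma)\Big(v-\frac{h\eta}\gamma\Big)+\frac4\alpha(1+O(\gamma))\,rvK(v).$$
The factors $O(\gamma)$ do not depend on $\eta$.

At $0$, the function $\tilde f/Q$ has value $1+O(\gamma)$ and slope $\varrho+O(\gamma)$, where
$$\varrho=\frac s3-\frac{s(2-s)}{2\alpha}\in[-\tfrac7{12},0].$$
Define $M$ as in the proof of Theorem 2. Then $\pi_+\ge0.205$, and both (19) and (20) hold with $\tilde f$ in place of $f$.

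For $|\eta|\le2\varepsilon$, we have $u^2\le(1+o(1))(1-\omega^2)\eta^2$. For $|\eta|>2\varepsilon$,
$$\frac{\tilde f}{u^2}=(1+o(1))\,\frac{e^{s\eta}-1-s\eta}{2(e^{s\eta/2}-1)^2}.$$
This ratio is bounded away from zero, and it is $1+o(1)$ when $|\eta|\le\sqrt\varepsilon$. Consequently,
$$\mathbb E\tilde f\ge\mathbb EM+0.9\,\mathbb Eu_1^2+c(\mathcal Z+\mathbb Eu^2)-o(1)\mathcal G.$$

*Step 3: absorption.* The product term in (23) is at most
$$0.9\,\mathbb Eu_1^2+1.12\,\theta^2\langle V_{\rm out}^2\rangle.$$
Inequalities (16) and (20) supply $0.98(\theta'+\pi_+)\langle V_{\rm out}^2\rangle$, which covers the second summand for $\theta\le1$. Hence the right side of (23) is at least $(c-o(1))(\mathcal G+\mathbb Eu^2)\ge0$. This proves the bound on $E_0$, and maximizing over $\theta$ proves the bound on $E_{\rm r}$. ∎

## VI. Conclusion

For large alphabets, we determined the sharp lower bound between any two Petz conditional Rényi entropies of orders in $[0,2]$, with no restriction on the finite-dimensional side information. The same extremal states give the least varentropy and, under the uniform input distribution, the largest random coding exponent. They are direct sums of two flat states associated with neighbouring scalar sums of projections.

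The constants $\gamma_0$ and $\gamma_1$ were not computed. For $n\le8$, and for the finitely many wide gaps with $n\ge9$, we proved (3) and (4) only for a maximally mixed marginal. The opposite boundary of the feasible region was not treated.
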